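# A factorial law for the number of Tchebychev scalarizations in random multi-objective cardinality-constrained knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many subproblems are needed to generate the non-dominated set of a random cardinality-constrained knapsack problem. The number $p\ge2$ of objectives is fixed, a fixed fraction of the $n$ items may be selected, and the items are independent with a common positive Lipschitz profit density on the unit cube. With probability tending to one, there are $(\kappa+o(1))(n^2/\ln n)^{p-1}$ non-dominated points, for an explicit $\kappa$, and the redundancy-free Tchebychev algorithm of Holzmann and Smith solves $1+(p-1)!+o(1)$ subproblems per point. Changing the norm cannot remove the factorial growth. For large $n$, every method that proves completeness from the optimal values of monotone quasiconvex scalarizations needs $\Omega((p-1)!/7^p)$ subproblems per point in expectation.

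*Keywords:* Multiple objective programming; Tchebychev norm; Generating methods; Average-case analysis

## 1. Introduction

This paper studies the number of single-objective subproblems that a generating method solves on a typical instance. We take the random knapsack family on which Holzmann and Smith (2018) test their Tchebychev algorithm, with continuous profits in place of integer ones. Section 1.1 defines the model, Section 1.2 reviews earlier work, and Section 1.3 summarizes the results.

### 1.1. Preliminaries

Let $P=\{1,\dots,p\}$ and $m=\lfloor\alpha n\rfloor$. The problem is

$$\min\ f(x)=\sum_{i=1}^n x_iv_i\qquad\text{subject to: }\sum_{i=1}^n x_i\le m,\quad x\in\{0,1\}^n,$$

where $-v_i\in\mathbb R^p$ is the profit vector of item $i$.

**Assumption 1.** The numbers $p\ge2$ and $\alpha\in(0,1)$ are fixed. The $v_i$ are independent, with a fixed density $\phi$ that is positive and Lipschitz on $Q=[-1,0]^p$ and zero elsewhere.

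Assumption 1 is in force throughout. It allows correlated objectives. Solutions with fewer than $m$ items are dominated, so we let $X$ be the set of solutions with exactly $m$ items. Let $Z=f(X)$, and let $Z_N$ be its non-dominated set. Almost surely, no two solutions tie in any objective. The relations $\leqq$ and $<$ are componentwise, and $\mathbf 1$ is the all-ones vector. Let $z^{\rm lb}$ be the ideal point and put $z^{\rm ub}=\mathbf 1$.

**Definition 1.** A point $u\in(\mathbb R\cup\{\infty\})^p$ is *free* if no $z\in Z$ satisfies $z<u$. The maximal free points are the *local upper bounds*. They form the set $U=U(Z)$, and $U^\circ=U\cap\mathbb R^p$.

A free point $u$ lies in $U$ exactly when each finite coordinate $k$ has a *defining point*: some $z\in Z$ with $z_k=u_k$ and $z_j<u_j$ for $j\ne k$. In the absence of ties, defining points are unique and non-dominated.

The *search region* is the set of $z$ with $z^{\rm lb}\leqq z<z^{\rm ub}$ that no point of $Z_N$ weakly dominates. Its closure contains $U^\circ$. A generating method has to show that the search region contains no feasible point.

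**Definition 2.** A subproblem $\min_{x\in X}\Phi(f(x))$ with optimal value $\Phi^*$ *certifies* the set $\{z:\Phi(z)<\Phi^*\}$. A *convex method* adaptively chooses nondecreasing quasiconvex functions $\Phi:\mathbb R^p\to\mathbb R\cup\{\infty\}$ and stops only when the certified sets cover the search region. A *box method* obtains from each subproblem at most one free point $u$, and stops only when the corresponding sets $\{z\leqq u\}$ cover the search region.

Convex methods may use weighted sums, upper bounds on the objectives, and any monotone norm of $z-z^{\rm lb}$, with arbitrary parameters.

Let $S_+$ be the set of nonnegative Euclidean unit vectors, with surface measure $d\omega$. For a unit vector $\omega$, let $\tau_0(\omega)$ be the $\alpha$-quantile of $\omega\cdot v_1$, and let $\rho(\omega)$ be the density of $\omega\cdot v_1$ at $\tau_0$. Let $\Gamma(\omega)$ be the covariance matrix, on $\omega^\perp$, of $v_1$ given $\omega\cdot v_1=\tau_0$. Define

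$$\kappa=\Big(\frac{\pi^2}{3(p-1)}\Big)^{p-1}\int_{S_+}\rho(\omega)^{2p-2}\det\Gamma(\omega)\prod_{k\in P}\omega_k\,d\omega. \tag{1}$$

### 1.2. Literature review

#### 1.2.1. Generating methods

Holzmann and Smith (2018) give a Tchebychev method for any number of objectives. They suggest that $\epsilon$-constraint methods need fewer subproblems because they search in dimension $p-1$, and they call for a comparison of scalarizations. Dächert and Klamroth (2015) show that $3|Z_N|-2$ subproblems suffice for $p=3$. Klamroth, Lacour, and Vanderpooten (2015) show that a search without redundancy solves $|Z_N|+|U|$ subproblems. The bound $|U|=O(|Z_N|^{\lfloor p/2\rfloor})$ is tight for general point sets (Kaplan, Rubin, Sharir, & Verbin, 2008). We know of no linear average-case bound for a combinatorial problem with $p\ge4$.

The methods of Klein and Hannan (1982) and Sylva and Crema (2004) fall outside Definition 2. They save subproblems by adding disjunctive constraints whose number grows with $|Z_N|$.

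#### 1.2.2. Random instances

The analysis of $\mathbb E|Z_N|$ for random linear objectives goes back to Beier and Vöcking (2004). For independent uniform profits and $\alpha=1/2$, the best bounds we know are $O(n^{2p-2})$ (Moitra & O'Donnell, 2012) and $\Omega(n^{p-3/2})$ (Brunsch, Goyal, Rademacher, & Röglin, 2014). We use the following case of Theorem 4 of Brunsch and Röglin (2015).

> **(BR)** Let $X'\subseteq\{0,1\}^N$ be arbitrary, and take $p$ linear objectives with independent coefficients uniform on $[0,1]$. For fixed $j$, the $j$th moment of the number of non-dominated points is $O(N^{2(p-1)j})$.

For independent uniform points in a cube, Fill and Naiman (2019) compute the expected number of local upper bounds, which they call generators. It is asymptotically $(p-1)!$ times the expected number of non-dominated points. This is the closest precedent for our constant, and the intensity calculation in Lemma 9 is the Poisson form of theirs. Our difficulty is that the exponentially many points of $Z$ depend on only $n$ random vectors.

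#### 1.2.3. Probabilistic tools

Lemma 3 adapts the integrality-gap arguments of Lueker (1982) and Dyer and Frieze (1989). We count solutions through a maximum-entropy measure, as Barvinok and Hartigan (2010) do. Lemma 8 follows the factorial-moment strategy used for number partitioning by Borgs, Chayes, Mertens, and Nair (2009). The segment argument in Section 4 is related to the hiding sets of Kaibel and Weltge (2015).

### 1.3. Contribution and overview

Under Assumption 1 we prove that, in probability and in mean,

$$|Z_N|\sim\kappa\Big(\frac{n^2}{\ln n}\Big)^{p-1},\qquad |U|\sim(p-1)!\,\kappa\Big(\frac{n^2}{\ln n}\Big)^{p-1}$$

(Theorem 10). The Tchebychev algorithm therefore solves asymptotically $1+(p-1)!$ subproblems per non-dominated point, whatever $\phi$ and $\alpha$ are. Every box method needs at least $(p-1)!-o(1)$ per point (Corollary 11). Every convex method needs asymptotically at least $(p-1)!/(1200\cdot7^p)$ per point in expectation (Theorem 13). The last bound is informative only for large $p$, where it shows that the best possible ratio for convex methods is $p^{p-o(p)}$.

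Section 2 states the algorithm and Section 3 analyzes it. Section 4 treats general convex methods, Section 5 gives an example, and Section 6 lists open questions.

## 2. Algorithm

The modified augmented weighted Tchebychev (MAWT) norm is

$$\|z\|^{w,\epsilon}=\max_kw_k|z_k|+\epsilon\sum_kw_k|z_k|.$$

Let $u>z^{\rm lb}$ be a local upper bound of a subset of $Z_N$, with infinite coordinates replaced by those of $z^{\rm ub}$. The subproblem for $u$ minimizes $\|f(x)-z^{\rm lb}\|^{w,\epsilon}$ with $w_k=1/(u_k-z_k^{\rm lb})$. The parameter $\epsilon>0$ is computed from a lower bound on the differences between objective values of non-dominated points.

Holzmann and Smith (2018, Proposition 1 and Corollary 6) prove the following. If the optimal value is below 1, the minimizer gives a point of $Z_N$ strictly below $u$. Otherwise $u$ is free. Algorithm 1 is the redundancy-free form of their method, which they call BOX-NBR, with the data structure left unspecified.

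> **Algorithm 1.** Redundancy-free search with the MAWT norm.
>
> 1. Compute $z^{\rm lb}$ by $p$ subproblems and set $\widehat Z\leftarrow\emptyset$.
> 2. While $U(\widehat Z)$ has an unmarked element $u>z^{\rm lb}$, solve the subproblem for $u$. If its value is below 1, add the point found to $\widehat Z$. Otherwise mark $u$.
> 3. Return $\widehat Z$.

**Proposition 1** (Klamroth et al., 2015). *Algorithm 1 returns $Z_N$ after exactly $|Z_N|+|U|$ subproblems.*

**Proof.** Each successful subproblem finds a new non-dominated point. A marked point is free for $Z$ and maximal for $\widehat Z$, so it belongs to $U$. At termination every element of $U(\widehat Z)$ is free for $Z$, whence $\widehat Z=Z_N$. The unmarked elements of $U$ are then the $p$ points with one coordinate $z_k^{\rm lb}$ and all others infinite. These are offset by the $p$ subproblems of Step 1. □

## 3. Algorithm analysis

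Near any one location on the front, only about $\ln n$ items are undecided. We show that the solutions they generate look like a Poisson process at scale $(\ln n)/n$, and we then integrate over the front. Coarse estimates, accurate up to powers of $\ln n$, dispose of the exceptional locations.

Put

$$d=p-1,\qquad L=\ln n,\qquad \ell=3dL/\pi^2,\qquad Y=Z_N\cup U^\circ.$$

We take $n$ large. Implied constants may depend on $p,\alpha,\phi$ and other fixed parameters, but not on $\omega$ unless it is declared fixed in a limit. The notation $\tilde O$ hides a power of $L$ whose exponent depends only on $p$. An event is *overwhelmingly likely* if it fails with probability $O(n^{-j})$ for every $j$.

For a unit vector $\omega$, let $c_i=\omega\cdot v_i$. Let $t_i$ be the projection of $v_i$ onto $\omega^\perp$, minus the conditional mean of that projection given $c_i=\tau_0$. Let $\tau$ be the $m$th smallest $c_i$, let $x^\omega$ select the $m$ smallest, and put $h(\omega)=\omega\cdot f(x^\omega)$. For $x\in\operatorname{conv}X$,

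$$\omega\cdot f(x)-h(\omega)=\sum_i|x_i-x_i^\omega|\,|c_i-\tau|. \tag{2}$$

### 3.1. Coarse estimates

**Lemma 1.** *The density of $c_i$ is $O(1)$ and equals $\rho+O(|c-\tau_0|)$ at $c$, where $\rho=\Omega(1)$. For $c$ within a small constant of $\tau_0$, the density $\phi_c$ of $t_i$ given $c_i=c$ is $O(1)$, and*

$$\|\phi_c-\phi_{\tau_0}\|_1=O(|c-\tau_0|),\qquad\|\phi_c(\cdot+t)-\phi_c\|_1=O(|t|).$$

**Proof.** A slightly smaller cube concentric with $Q$ has probability above $\max\{\alpha,1-\alpha\}$, so it meets the hyperplane $\omega\cdot v=\tau_0$. Hence $Q$ contains a ball of fixed radius centered on this hyperplane. By convexity, the projected section of $Q$ at height $c$ lies between two dilates of the section at $\tau_0$ about that center, with factors $1\pm O(|c-\tau_0|)$. The claims follow because the sections are convex with bounded diameter and $\phi$ is Lipschitz and bounded away from zero. □

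Since $\phi_c$ is bounded and has bounded support, its covariance is uniformly positive definite. Its characteristic function also has modulus uniformly below 1 outside any fixed neighborhood of the origin.

Let $\mathcal R$ be the event that, for every unit $\omega$:

- $|\tau-\tau_0|\le n^{-1/3}$;
- every interval of length $2/n$ contains fewer than $L$ of the $c_i$;
- every interval of length $L^2/n$ within $2n^{-1/3}$ of $\tau_0$ contains some $c_i$.

Lemma 1, Chernoff bounds, and a union bound over a polynomially fine net show that $\mathcal R$ is overwhelmingly likely.

Fix a maximal $1/n$-separated set $\mathcal N\subset S_+$. It has $O(n^d)$ elements. Define the *plate*

$$\Pi(\omega,K)=\{z:\ |z-f(x^\omega)|\le K,\ \ |\omega\cdot z-h(\omega)|\le K/n\}.$$

**Lemma 2.** *Suppose that $\mathcal R$ holds, $K\ge L$, and $\omega,\omega'\in S_+$.*

*(a) If $z\in Y\cup\operatorname{conv}Z$ and $\omega\cdot z\le h(\omega)+K/n$, then $z\in\Pi(\omega,O(K))$.*

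*(b) If $|\omega-\omega'|\le1/n$, then $\Pi(\omega,K)\subseteq\Pi(\omega',O(K))$.*

**Proof.** For $z=f(x)$, identity (2) gives $\|x-x^\omega\|_1\le L+K$. For $z\in U^\circ$, apply this to the defining points. This proves (a).

In (b), each $c_i$ and $\tau$ move by $O(1/n)$, so $x^\omega$ and $x^{\omega'}$ differ in $O(L)$ items. Moreover,

$$0\le\omega'\cdot\big(f(x^\omega)-f(x^{\omega'})\big)\le(\omega'-\omega)\cdot\big(f(x^\omega)-f(x^{\omega'})\big)=O(L/n).$$

The triangle inequality gives the inclusion. □

**Lemma 3.** *It is overwhelmingly likely that every free $z\in\mathbb R^p$ satisfies $\omega\cdot z\le h(\omega)+\tilde O(1/n)$ for some $\omega\in S_+$.*

**Proof.** We first show that, for all $\omega\in\mathcal N$, every point of $\Pi(\omega,L^2)$ is within $\tilde O(1/n)$ of $Z$. Take one $\omega$ and condition on values $c_i$ that satisfy the three conditions of $\mathcal R$. The $t_i$ remain independent.

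Put $N=\lceil L^5\rceil$. Pair the last $2N\lceil L^2\rceil$ items of rank at most $m$ with the same number of items just above rank $m$. Exchanging the two items of a pair is a *swap*. All swaps together change $\omega\cdot f$ by $\tilde O(1/n)$. Divide them into $\lceil L^2\rceil$ blocks, each with $N$ groups of two swaps. A binary word of length $N$ selects one swap from each group of a block. By the Gilbert–Varshamov bound there is a set $\mathcal C$ of at least $e^{N/8}$ words at mutual distance at least $N/4$.

Fix a block and a target $t\in\omega^\perp$ with $|t|\le L^2$. By Lemma 1, at a total variation cost of $o(1)$, the displacements of the swaps in $\omega^\perp$ are independent and identically distributed, with mean zero and bounded density. By the local central limit theorem, a sum of $N$ of them has density $\Omega(N^{-d/2})$ near $t$. A sum of at least $N/4$ of them has density $O(N^{-d/2})$ everywhere.

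Let $a=|\mathcal C|n^{-d}N^{-d/2}\ge1$. The number of words whose displacement is within $1/n$ of $t$ thus has mean $\Omega(a)$ and second moment $O(a+a^2)$. So it is positive with probability $\Omega(1)$, and all blocks fail with probability $e^{-\Omega(L^2)}$. A union bound over $\mathcal N$ and a $1/n$-net of targets proves the first claim.

Every point of $\operatorname{conv}Z$ is weakly dominated by a minimizer over $\operatorname{conv}Z$ of some $\omega\in S_+$. By Lemma 2, this minimizer lies in one of the plates just considered. Hence, for some $\varepsilon=\tilde O(1/n)$, the convex set $\operatorname{conv}Z+\varepsilon\mathbf 1+\mathbb R^p_+$ contains no free point. Separate $z$ from this set. □

Let $\mathcal G$ be the event that $\mathcal R$ and the conclusion of Lemma 3 hold.

**Lemma 4.** *The expected number of pairs $(u,u')\in Y^2$ with $\|u-u'\|_\infty\le L^2/n$, including those with $u=u'$, is $\tilde O(n^{2d})$. Also $\mathbb E[|Y|^2;\mathcal G^c]=o(1)$.*

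**Proof.** Let $b_1,\dots,b_p$ be reciprocals of integers. Round each $v_i$ down to $\bar v_i\in\prod_kb_k\mathbb Z$, and condition on all $\bar v_i$. Let $I$ be a set of items, determined by the $\bar v_i$, with $|I|\max_kb_k\le1$. A *class* is a set of solutions that agree outside $I$ and have the same value of $\sum_ix_i\bar v_i$.

Within a class, dominance depends only on the numbers $(v_{ik}-\bar v_{ik})/b_k$ for $i\in I$. Their joint density on the unit cube is at most $(1+O(\max_kb_k))^{|I|}=O(1)$. By (BR), the number of solutions that are non-dominated within a class has $j$th moment $O(|I|^{2dj})$.

First take $b_k=1/n$ and let $I$ contain all items. There are polynomially many classes, so every moment of $|Z_N|$ is polynomial in $n$. Since $|Y|\le2|Z_N|^p$, the Cauchy–Schwarz inequality gives the second claim.

Now assume $\mathcal G$ and consider a close pair $(u,u')$. Every coordinate of $u$ and $u'$ is a coordinate of a point in

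$$Z'=\{z\in Z_N:z\leqq u+(L^2/n)\mathbf 1\}.$$

Lemma 3 provides a direction $\omega^0$ for $u$. For $z\in Z'$ we have $\omega^0\cdot z\ge h(\omega^0)$, so $0\le\omega_k^0(u_k+L^2/n-z_k)\le\tilde O(1/n)$ for each $k$. Choose $\omega\in\mathcal N$ within $1/n$ of $\omega^0$. By Lemma 2, $Z'\subseteq\Pi(\omega,K)$ for a deterministic $K=\tilde O(1)$ with $K\ge L$. Consequently the $k$th coordinate varies over $Z'$ by $\tilde O(1/(1+n\omega_k))$.

For each $\omega\in\mathcal N$, round with $b_k=1/\lceil KL^2+n\omega_k\rceil$. This moves $c_i$ and $\tau$ by at most $p/n$, to $\bar c_i$ and $\bar\tau$. Let

$$I=\{i:|\bar c_i-\bar\tau|\le(K+2p)/n\}.$$

On $\mathcal R$ we have $|I|\le KL^2$, so we need only consider roundings with this property. By (2), a solution mapped into $\Pi(\omega,K)$ selects an item $i\notin I$ exactly when $\bar c_i<\bar\tau$. Divide the solutions obeying this rule into classes.

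Their rounded objective vectors differ by $\tilde O(1)$ in every coordinate and by $\tilde O(1/n)$ in the direction $\omega$. Hence there are $\tilde O(n^d)$ classes. The classes that contribute to $Z'$ lie within $\tilde O(1)$ lattice steps of each other.

A close pair is therefore specified by an element of $\mathcal N$, a $2p$-tuple of such neighboring classes, and one non-dominated member of each. There are $\tilde O(n^{2d})$ choices of the direction and the classes. By Hölder's inequality and the moment bound, each contributes $\tilde O(1)$ in expectation. □

### 3.2. Coordinates along the front

For $q\in[0,1]^n$ let $H(q)=-\sum_i\big(q_i\ln q_i+(1-q_i)\ln(1-q_i)\big)$. Given $\omega$, choose $\beta>0$ and $\tau_1$ so that

$$a_i=\beta(c_i-\tau_1),\qquad q_i=\frac1{1+e^{a_i}},\qquad\sum_iq_i=m,\qquad H(q)=dL. \tag{3}$$

Put $\hat z(\omega)=f(q)$ and $g(\omega)=\omega\cdot\hat z(\omega)$. Let

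$$\gamma_i=q_i(1-q_i),\qquad\zeta_i=(1,a_i,t_i),\qquad\Sigma=\sum_i\gamma_i\zeta_i\zeta_i^T.$$

Let $\Sigma_\perp$ be the Schur complement of the leading $2\times2$ block of $\Sigma$. Since $\sum_i\gamma_i\le H(q)$, we always have $\|\Sigma_\perp\|=O(L)$.

**Lemma 5.** *Almost surely, (3) has a unique solution for every $\omega$, and the following hold.*

*(a) $\omega\cdot\hat z(\omega')\ge g(\omega)$ for all $\omega,\omega'$.*

*(b) The map $(\omega,r)\mapsto\hat z(\omega)+r\mathbf 1$ is smooth and injective on $S_+\times\mathbb R$. Its Jacobian is $(\omega\cdot\mathbf 1)\beta^d\det\Sigma_\perp$.*

*(c) If $r=\min_{\omega\in S_+}(\omega\cdot z-g(\omega))/(\omega\cdot\mathbf 1)$ is attained at $\omega>0$, then $z=\hat z(\omega)+r\mathbf 1$.*

*(d) On $\mathcal R$, the Jacobian is $\tilde O(n^d)$ and $0\le g-h\le\tilde O(1/n)$.*

**Proof.** Almost surely no hyperplane contains more than $p$ of the $v_i$. For each $\beta$, the equation $\sum_i q_i=m$ determines $\tau_1$. As $\beta$ runs from 0 to $\infty$, the entropy moves continuously from $\Omega(n)$ to at most $p\ln2$. So (3) has a solution.

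The resulting $q$ is the unique minimizer of $\beta\omega\cdot f(q)-H(q)$ on $\operatorname{conv}X$. It is therefore the unique minimizer of $\omega\cdot f(q)$ subject to $H(q)\ge dL$. This gives uniqueness and (a). It also shows that the homogeneous extension of $g$ has gradient $\hat z$, so (c) is the first-order optimality condition.

If $(\omega,r)$ and $(\omega',r')$ have the same image, then (a) gives $r=r'$. Uniqueness of the minimizer shows that they have the same $q$, and $q$ determines $\omega$.

Smoothness follows from the implicit function theorem, since the leading block of $\Sigma$ is invertible. For a tangent vector $\dot\omega$, the derivative $\dot a_i$ is $\beta\dot\omega\cdot t_i$ plus an affine function of $a_i$. Differentiating (3) gives $\sum_i\gamma_i\dot a_i=\sum_i\gamma_ia_i\dot a_i=0$. Hence the derivative of $\hat z$ is $-\sum_i\gamma_i\dot a_iv_i=-\beta\Sigma_\perp\dot\omega$, which proves (b).

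On $\mathcal R$ we have $\beta\le nL^2$. Otherwise fewer than $L$ items would have $|a_i|\le L^2$, and $H(q)\le L\ln2+o(1)$. Finally, change $x^\omega$ to $1/2$ on the $\lceil dL\rceil$ nearest items on each side of the threshold. This gives entropy at least $dL$ and raises $\omega\cdot f$ by $\tilde O(1/n)$. Thus (d) holds. □

Let $G(\theta)=|\{i:c_i\le\tau+\theta\ell/(n\rho)\}|-m$. Call $\omega$ *typical* if $|\tau-\tau_0|\le n^{-1/3}$ and

$$|G(\theta)-\ell\theta|\le L^{3/4}(1+\theta^2)\qquad\text{for all }\theta\in\mathbb R.$$

This event depends only on the $c_i$.

**Lemma 6.** *Each $\omega$ is typical with probability $1-e^{-\Omega(\sqrt L)}$. In that case $\beta=(1+O(L^{-1/4}))n\rho/\ell$, every item with $|a_i|\le L^2$ has $|c_i-\tau_0|\le2n^{-1/3}$, and every $F$ of bounded variation vanishing at infinity satisfies*

$$\sum_iF(a_i)=\ell\int F(a)\,da+O\Big(L^{3/4}\int(1+a^2)\,|dF(a)|\Big). \tag{4}$$

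**Proof.** Condition on $\tau$ with $|\tau-\tau_0|\le n^{-1/3}$. For $|\theta|\le\sqrt n$, the variable $|G(\theta)|$ is within 1 of a binomial variable with mean $\ell|\theta|(1+O(n^{-1/3}))$. A deviation of $\frac12L^{3/4}(1+\theta^2)$ has probability $e^{-\Omega(\sqrt L(1+\theta^2))}$. Sum over a grid of spacing $1/L$ and use the monotonicity of $G$. For $|\theta|>\sqrt n$ the required bound is trivial.

Now try $a_i=\beta'(c_i-\tau)n\rho/\ell+a'$ with $\beta'\in[1/2,2]$ and $|a'|\le1$. Integration by parts against $G$ gives (4) with $\ell/\beta'$ in place of $\ell$. It also gives $\sum_iq_i=m-\ell a'/\beta'+O(L^{3/4})$. So the cardinality equation has a solution $a'=O(L^{-1/4})$, continuous in $\beta'$.

As functions of $a$, the three quantities $\gamma$, $a^2\gamma$, and the entropy of $q$ have integrals $1$, $\pi^2/3$, and $\pi^2/3$. Hence $H(q)=dL/\beta'+O(L^{3/4})$, and the solution of (3) has $\beta'=1+O(L^{-1/4})$. The claims follow. □

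### 3.3. The local limit

Fix a constant $B$. In this subsection $\min_k\omega_k\ge L^{-B}$, and we condition on values $c_i$ for which $\omega$ is typical. Then $\beta$ and the $a_i$ are constants, while the $t_i$ are independent. All estimates are uniform in $\omega$ and in the conditioning.

Let $\sigma(y)=\sum_ky_k$ be the *level* of $y$. Put $\bar\omega=\omega/\sigma(\omega)$ and

$$\Sigma_0=\operatorname{diag}(1,\pi^2/3,\Gamma),\qquad D=\sqrt{\det(2\pi\ell\Sigma_0)},\qquad\Lambda=\frac{(n/\beta)^d}{D\prod_k\omega_k}.$$

Then $|\ln\Lambda|=O(\ln L)$. Lemma 1, (4), and Hoeffding's inequality give

$$\Sigma=\ell\Sigma_0+O(L^{3/4})\quad\text{with probability }1-e^{-\Omega(\sqrt L)}. \tag{5}$$

We use the order-preserving chart

$$y(z)_k=\beta\omega_k(z_k-\hat z_k)+\bar\omega_k\ln\Lambda,\qquad y^x=y(f(x)). \tag{6}$$

Let $A(x)=\sum_i(x_i-q_i)a_i$ and $T(x)=\sum_i(x_i-q_i)t_i$. For $x\in X$,

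$$f(x)=\hat z+\beta^{-1}A(x)\omega+T(x),\qquad\sigma(y^x)=A(x)+\ln\Lambda.$$

Let $\mu$ be the product measure on $\{0,1\}^n$ with means $q_i$. By (3),

$$\mu(x)=n^{-d}e^{-A(x)}. \tag{7}$$

Let $\mathcal P$ be the Poisson process on $\mathbb R^p$ with intensity $\lambda(dy)=e^{\sigma(y)}dy$. We compare $\{y^x\}$ with $\mathcal P$ through an intermediate random measure $W$. Let $\psi$ be the centered Gaussian density on $\omega^\perp$ with covariance $\eta^2I$, where $\eta=e^{-L^{1/3}}$. Define

$$w_\varphi(a)=\int_{\omega^\perp}\varphi\big(y(\hat z+\beta^{-1}a\omega+t)\big)\,dt,\qquad W(\varphi)=\sum_{x\in X}w_\varphi(A(x))\,\psi(T(x)).$$

Consider a fixed nonzero smooth function $\mathbb R^p\to[0,1]$ that has bounded derivatives of every order and vanishes outside some orthant $\{y\leqq y^0\}$. A *test function* is a translate of such a function by a vector of length at most $L^{1/5}$. Implied constants do not depend on the translation.

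**Lemma 7.** *For every test function $\varphi$ and fixed $j$, $\ \mathbb E|W(\varphi)/\lambda(\varphi)-1|^j=O(L^{-j/4})$.*

**Proof.** A change of variables gives $\lambda(\varphi)=n^dD^{-1}\int e^aw_\varphi(a)\,da$. Let $F$ be the probability density proportional to $e^aw_\varphi(a)$. Since $e^{\sigma}\varphi$ is a Schwartz function, $F$ is a fixed Schwartz function translated by $O(L^{1/5})$. By (7) and Fourier inversion,

$$\frac{W(\varphi)}{\lambda(\varphi)}=D\sum_{x\in X}\mu(x)F(A(x))\psi(T(x))=\frac D{(2\pi)^{p+1}}\int\chi(\xi)\hat F(\xi_1)e^{-\eta^2|\xi_2|^2/2}\,d\xi.$$

Here $\xi=(\xi_0,\xi_1,\xi_2)\in[-\pi,\pi]\times\mathbb R\times\omega^\perp$, and $\chi$ is the characteristic function of $\sum_i(x_i-q_i)\zeta_i$ under $\mu$. It satisfies

$$|\chi(\xi)|\le\exp\Big(-\sum_i\gamma_i\big(1-\cos(\xi\cdot\zeta_i)\big)\Big).$$

Choose a small constant $\varepsilon_1$ and then a much smaller constant $\varepsilon_2$. We treat four regions, omitting the first from the other three.

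*Region 1: $|\xi|\le\varepsilon_1$.* By (4), $\sum_i\gamma_i|\zeta_i|^3=O(L)$, so $\ln\chi=-\frac12\xi^T\Sigma\xi+O(L|\xi|^3)$. Also $\hat F(\xi_1)=1+O(L^{1/5}|\xi_1|)$. When (5) holds, this region contributes $1+O(L^{-1/4})$.

*Region 2: $|\xi_2|>\varepsilon_2$.* The set $I_0=\{i:|a_i|\le1\}$ has $\Omega(L)$ elements. Each has $\mathbb E\cos(\xi\cdot\zeta_i)\le1-\Omega(1)$, so $\mathbb E|\chi(\xi)|\le e^{-\Omega(L)}$. The other factors have absolute integral $O(\eta^{-d})$. By Markov's inequality, the contribution is $e^{-\Omega(L)}$ except with probability $e^{-\Omega(L)}$.

*Region 3: $|\xi_2|\le\varepsilon_2$ and $|\xi_1|\le L^{1/8}$.* By (4),

$$\sum_i\gamma_i\big(1-\cos(\xi\cdot\zeta_i)\big)=\ell\Big(1-\frac{\pi\xi_1\cos\xi_0}{\sinh\pi\xi_1}\Big)+O(L^{7/8}+\varepsilon_2L)=\Omega(L).$$

The contribution is $e^{-\Omega(L)}$.

*Region 4: $|\xi_2|\le\varepsilon_2$ and $|\xi_1|>L^{1/8}$.* The decay of $\hat F$ makes the contribution smaller than every power of $1/L$.

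The exceptional events have probability $e^{-\Omega(\sqrt L)}$. They do not affect the moments, because always $W(\varphi)/\lambda(\varphi)=O(D\eta^{-d})=e^{O(L^{1/3})}$. □

**Lemma 8.** *For fixed $N$ and test functions $\varphi_1,\dots,\varphi_N$,*

$$\mathbb E\sum_{\substack{x^1,\dots,x^N\in X\\\text{distinct}}}\ \prod_j\varphi_j(y^{x^j})=\mathbb E\prod_jW(\varphi_j)+O(e^{-L^{1/4}}).$$

**Proof.** Expand the right side as a sum over $N$-tuples. On either side, only solutions with $A(x)\le O(L^{1/5})$ contribute, and we restrict attention to them. By (7), each has $\mu(x)\ge n^{-d}e^{-O(L^{1/5})}$, so there are at most $n^de^{O(L^{1/5})}$ of them. Equation (7) also gives $A(x)\ge-dL$. Hence $\varphi_j(y^x)\ne0$ forces $|T(x)|\le L^{O(1)}/n$, and $w_{\varphi_j}(A(x))\le L^{O(1)}n^{-d}$.

The *pattern* of item $i$ in a tuple is $(x_i^1,\dots,x_i^N)$. Call the tuple *generic* if every pattern in $\{0,1\}^N$ occurs at least twice in $I_0$. Under $\mu^{\otimes N}$ a tuple is non-generic with probability $e^{-\Omega(L)}$. So at most $n^{dN-\Omega(1)}$ contributing tuples are non-generic.

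*Generic tuples.* Their members are distinct. Choose $N$ items of $I_0$ with patterns $0,e_1,\dots,e_{N-1}$, where $e_j$ is a unit vector. In $(T(x^j))_j$, the coefficient vector of $t_i$ is its pattern minus $q_i\mathbf 1$. The $N$ chosen coefficient vectors have determinant $\pm q_{i_0}$, where $i_0$ has pattern 0. By Lemma 1, the contribution of these items has a bounded density whose translates are Lipschitz in $L^1$.

A second, disjoint choice of items has the same property. Convolving the two shows that $(T(x^j))_j$ has a density $\Psi$ with Lipschitz constant $O(1)$. The tuple therefore contributes

$$(\Psi(0)+O(\eta))\prod_jw_{\varphi_j}(A(x^j))$$

to each side. The total discrepancy is at most $\eta e^{O(L^{1/5})}=O(e^{-L^{1/4}})$.

*Non-generic tuples.* Each contributes at most $n^{-dN+o(1)}$ to the right side, for a total of $n^{-\Omega(1)}$.

For the left side, choose a maximal affinely independent subtuple, say $x^1,\dots,x^{N'}$. It is non-generic. This is immediate if $N'=N$. If $N'<N$, its affine hull contains another binary vector. That is impossible for a generic tuple, because the unit patterns force all the affine coefficients into $\{0,1\}$. The affine hull contains at most $2^{N'-1}$ binary vectors, so the subtuple determines the tuple up to $O(1)$ choices. There are thus $n^{dN'-\Omega(1)}$ tuples for each $N'$.

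Consider the matrix with rows $x^1-q,\ x^2-x^1,\dots,x^{N'}-x^1$. Its last $N'-1$ rows have a nonzero integer minor. The items in that minor have $|a_i|\le L^2$, by the lower bound on $\mu(x^j)$. By (4), $I_0$ contains $2^{N'}+1$ items whose $q_i$ are pairwise $\Omega(1)$ apart. Two of them have the same pattern, so their columns differ only in the first entry, and by $\Omega(1)$. Adjoining one of these two columns gives an $N'\times N'$ minor of absolute value $\Omega(1)$.

Condition on the $t_i$ outside this minor. By Lemma 1, $(T(x^j))_{j\le N'}$ then has bounded density. The tuple contributes at most $n^{-dN'+o(1)}$, and the total is again $n^{-\Omega(1)}$. □

Let $M(u)=|\{x\in X:y^x<u\}|$.

**Proposition 2.** *The point set $\{y^x:x\in X\}$ converges in distribution to $\mathcal P$, in the vague topology on $[-\infty,\infty)^p$. Moreover, for fixed $j\ge1$, $|u|\le L^{1/5}$, and $s=\sigma(u)$,*

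$$\mathbb EM(u)^j=O(e^s+e^{js}),\qquad\mathbb P(M(u)=0)=O(e^{-js}+L^{-j}). \tag{8}$$

Orthants $\{y\leqq u\}$ are compact in this topology, so the entire finite configuration below a point converges.

**Proof.** Let $S=\sum_x\varphi(y^x)$. Let $\tilde S$ be the sum of $\varphi$ over a process that, given $W$, is Poisson with intensity $W$. Lemma 8, applied to powers of $\varphi$, gives $\mathbb ES^j=\mathbb E\tilde S^j+O(e^{-L^{1/4}})$.

By Lemma 7, for fixed $\varphi$ these moments converge to those of the sum of $\varphi$ over $\mathcal P$, and the latter determine its law. Compactly supported $\varphi$ give vague convergence on $\mathbb R^p$. Test functions supported far out in an orthant have small $\lambda(\varphi)$, so no points escape to $-\infty$.

For the first bound in (8), take a test function that equals 1 on $\{y<u\}$. For the second we may assume $s\ge0$. Take $\varphi$ supported in $\{y<u\}$, with $a=\lambda(\varphi)$ a constant multiple of $e^s$. The $2j$th central moment of $\tilde S$ given $W$ is $O(W(\varphi)+W(\varphi)^j)$. Lemma 7 now yields

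$$\mathbb E(S-a)^{2j}=O(a^j+a^{2j}L^{-j/2}).$$

So $\mathbb P(S=0)=O(a^{-j}+L^{-j/2})$, and $j$ is arbitrary. □

### 3.4. Counting points and local upper bounds

Let $\mathcal Y_1$ be the set of non-dominated points of $\mathcal P$, and let $\mathcal Y_p$ be its set of finite local upper bounds. For $\omega>0$, $R>0$, and $j\in\{1,p\}$, put

$$\mathcal B=\prod_k[0,R\rho\omega_k],\qquad\nu_\infty(s)=|\mathcal Y_j\cap(s\bar\omega+\mathcal B)|.$$

**Lemma 9.** *The intensity of $\mathcal Y_j$ at $u$ is $\exp(j\sigma(u)-e^{\sigma(u)})$. Hence $\int\mathbb E\nu_\infty(s)\,ds=(j-1)!\operatorname{vol}\mathcal B$. For fixed $\omega$ and $R\to\infty$,*

$$\int\mathbb E|\nu_\infty(s)-\mathbb E\nu_\infty(s)|\,ds=o(R^p).$$

**Proof.** The orthant below $u$ has mass $e^{\sigma(u)}$, so it is empty with probability $\exp(-e^{\sigma(u)})$. The Mecke formula gives the case $j=1$. A local upper bound has $p$ defining points. Integrating the $k$th over its coordinates other than $k$ gives $e^{\sigma(u)}$, which proves the case $j=p$. The integral formula follows from $\int\exp(js-e^s)\,ds=(j-1)!$.

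For the last claim, points with $|\sigma|>C$ contribute at most $\varepsilon R^p$, where $\varepsilon\to0$ as $C\to\infty$. For the remaining points only an $s$-interval of length $O(R)$ matters. For each such $s$, the count is a sum over $O(R^d)$ unit cubes that meet the slab $|\sigma|\le C$.

Each summand is determined by $\mathcal P$ in an orthant of bounded mass, and it has bounded moments. For cubes at distance $a$, the two orthants intersect in mass $O(e^{-\Omega(a)})$. Resampling this intersection for one summand makes the two independent, so their covariance is $O(e^{-\Omega(a)})$. The variance of the sum is therefore $O(R^d)$, and these points contribute $O(R^{1+d/2})=o(R^p)$. □

**Theorem 10.** *Under Assumption 1, with $\kappa$ given by (1),*

$$\frac{|Z_N|}{(n^2/\ln n)^{p-1}}\to\kappa\qquad\text{and}\qquad\frac{|U|}{(n^2/\ln n)^{p-1}}\to(p-1)!\,\kappa$$

*in mean, and hence in probability. The second limit also holds for $U^\circ$.*

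**Proof.** The finite coordinates of a point in $U\setminus U^\circ$ form a finite local upper bound for a proper subset of the objectives. A single objective has one such bound. For larger subsets, Lemma 4 applies to the marginal density. Hence $\mathbb E|U\setminus U^\circ|=\tilde O(n^{2d-2})$, and it suffices to count $Y_1=Z_N$ and $Y_p=U^\circ$.

Fix $R>0$ and $j\in\{1,p\}$. Put $\delta=R\ell/n$ and $\nu(z)=|Y_j\cap(z+[0,\delta]^p)|$. Then $|Y_j|=\delta^{-p}\int\nu$. Lemma 4 gives $\mathbb E\int\nu^2\le\delta^p\tilde O(n^{2d})$. Since $\delta\ge1/n$, the Cauchy–Schwarz inequality gives, for any random set $V$,

$$\delta^{-p}\,\mathbb E\int_V\nu\le\tilde O(n^d)\,\big(n^p\,\mathbb E\operatorname{vol}V\big)^{1/2}. \tag{9}$$

*Step 1: exceptional locations.* The chart (6) maps $\hat z(\omega)+r\mathbf 1$ to $s\bar\omega$, where $s=\beta r\sigma(\omega)+\ln\Lambda$. Denote this point of the objective space by $z(\omega,s)$. Call it *admissible* if $\min_k\omega_k\ge L^{-B}$, $\omega$ is typical, and $|s|\le B\ln L$. On $\mathcal G$, let $V$ be the set of points with $\nu(z)>0$ that are not admissible. Off $\mathcal G$, let $V$ be empty. We claim that

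$$\mathbb E\operatorname{vol}V\le\tilde O(n^{d-1})L^{-B}. \tag{10}$$

Let $z\in V$, and let $(\omega,r)$ attain the minimum in Lemma 5(c). The point $z$ is free, and $z+\delta\mathbf 1$ is weakly dominated by a point of $Z$. Lemmas 3 and 5(d) therefore give $|r|=\tilde O(1/n)$. Applying Lemma 2(a) to a point counted by $\nu(z)$ shows that $z\in\Pi(\omega,\tilde O(1))$.

Suppose that $\min_k\omega_k<L^{-B}$. By Lemma 2(b), $z$ lies in one of $O(n^dL^{-B})$ plates with directions in $\mathcal N$. Each has volume $\tilde O(1/n)$, as required.

Otherwise $z=z(\omega,s)$ for some $s$, and one of three events holds for $\omega$:

- $\omega$ is not typical;
- $\omega$ is typical and $M(B\ln L\,\bar\omega)=0$, which follows from $s>B\ln L$;
- $\omega$ is typical and $M(-B\ln L\,\bar\omega+C\mathbf 1)\ge1$, which follows from $s<-B\ln L$.

Here $C$ is a constant exceeding $\beta\delta$. By Lemma 6 and (8), each event has probability $O(L^{-B})$ for a given $\omega$. Integrate the Jacobian $\tilde O(n^d)$ over $\omega$ and over $|r|\le\tilde O(1/n)$. This proves (10).

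The exponents hidden in (9) and (10) depend only on $p$. We may thus choose $B$ so that (9) is $o((n^2/L)^d)$. The contribution of $\mathcal G^c$ is negligible by Lemma 4.

*Step 2: admissible locations.* By Lemma 5(b), $dz=\beta^{d-1}\det\Sigma_\perp\,ds\,d\omega$. Up to an error that tends to zero in mean,

$$\frac{|Y_j|}{(n^2/\ell)^d}=\int_{S_+}\!\int_{\mathbb R}\Xi_n\,ds\,d\omega,\qquad\Xi_n=\frac{\beta^{2d}\det\Sigma_\perp}{(n^2/\ell)^d(\beta\delta)^p}\,\nu(z(\omega,s)), \tag{11}$$

where $\Xi_n=0$ at inadmissible points. The factor multiplying $\nu$ is bounded. By Lemma 6 and (5), it converges in probability to $\rho^{2d}\det\Gamma/(R\rho)^p$.

In the chart, the window $z(\omega,s)+[0,\delta]^p$ converges to $s\bar\omega+\mathcal B$. The count $\nu$ depends only on the finite configuration below the upper corner of the window. For $\mathcal P$, it is almost surely unchanged by small perturbations of the configuration and the window. For fixed $\omega>0$ and $s$, Proposition 2 shows that $\Xi_n$ converges in distribution to

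$$\Xi=\rho^{2d}\det\Gamma\,\prod_k\omega_k\cdot\frac{\nu_\infty(s)}{\operatorname{vol}\mathcal B}.$$

Next, $\nu\le M(s\bar\omega+C\mathbf 1)^p$, and $\nu=0$ unless $M(s\bar\omega)=0$. For $s\le0$, (8) gives $\mathbb E\Xi_n^2=O(e^s)$. For $0\le s\le B\ln L$, (8) and the Cauchy–Schwarz inequality give

$$\mathbb E\Xi_n^2=O\big(e^{2ps}(e^{-Ns}+L^{-N})^{1/2}\big)$$

for every fixed $N$. Since $L^{-1}\le e^{-s/B}$, we obtain $\mathbb E\Xi_n^2=O(e^{-|s|})$, uniformly in $\omega$ and $s$. Uniform integrability and dominated convergence now give

$$\limsup_{n\to\infty}\ \mathbb E\left|\frac{|Y_j|}{(n^2/\ell)^d}-\iint\mathbb E\Xi\,ds\,d\omega\right|\le\iint\mathbb E|\Xi-\mathbb E\Xi|\,ds\,d\omega.$$

By Lemma 9, the integral on the left is $(j-1)!\int_{S_+}\rho^{2d}\det\Gamma\prod_k\omega_k\,d\omega$ for every $R$. By Lemma 9 and dominated convergence in $\omega$, the right side tends to zero as $R\to\infty$. Substituting $\ell=3dL/\pi^2$ gives the stated limits. □

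**Corollary 11.** *Under Assumption 1, with probability tending to one, Algorithm 1 solves $(1+(p-1)!+o(1))|Z_N|$ subproblems, and every box method solves at least $((p-1)!-o(1))|Z_N|$.*

**Proof.** The first claim follows from Proposition 1 and Theorem 10. A box method must cover each $u\in U^\circ$ by a set $\{z\leqq u'\}$ with $u'$ free. Maximality forces $u'=u$, so it solves at least $|U^\circ|$ subproblems. □

**Remark 1.** In this model, searching boxes in dimension $p-1$ can save at most a fraction $1/(1+(p-1)!)+o(1)$ of the subproblems of Algorithm 1. This is $1/7$ for four objectives and $1/121$ for six.

## 4. Other scalarizations

One convex set can cover several local upper bounds, so Corollary 11 leaves room for a better norm. We bound the possible gain. Call a segment *free* if all its points are free. In $\mathcal P$, let the *degree* of $u\in\mathcal Y_p$ be the number of $u'\in\mathcal Y_p$, possibly $u'=u$, such that $\sigma(u')\ge\ln p$ and $[u,u']$ is free. Put $\Delta=2e\cdot6.9^p$.

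**Lemma 12.** *(a) Almost surely, the free segments of $\mathcal P$ that start in a given bounded set and lie in $\{\sigma\ge\ln p\}$ have bounded length.*

*(b) On the slab $p\le e^{\sigma(u)}\le p+1$, the points of $\mathcal Y_p$ with degree at most $\Delta$ have intensity at least $p^pe^{-p-1}/2$.*

**Proof.** Write $a=e^{\sigma(u)}$, $a'=e^{\sigma(u')}$, and $w=u'-u$. Let $w^-$ be the negative part of $w$. Move the apex of an orthant from $u'$ to $u$ in unit time. A face with $w_k<0$ sweeps new mass at rate at least $|w_k|\min\{a,a'\}$. Hence the union of the orthants below $[u,u']$ has mass at least

$$a'+\min\{a,a'\}\,\|w^-\|_1. \tag{12}$$

By symmetry it is also at least $\min\{a,a'\}\|w\|_1/2$.

For (a), round both endpoints of a free segment down to integer vectors. The new segment is free and has level at least $\ln p-p$. A given segment of this kind is free with probability $e^{-\Omega(\|w\|_1)}$. These probabilities are summable, and the Borel–Cantelli lemma applies.

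For (b), we use the Mecke formula to count pairs $(u,u')$ with $a,a'\ge p$ that are joined by a free segment. Let $P'=\{k:w_k\ne0\}$ and $N=|P'|$. For $k\notin P'$, the two bounds share their $k$th defining point. For $j\in P'$, the $j$th defining point of $u'$ is either new or equal to the $k$th defining point of $u$ for some $k\ne j$. The second case requires $w_j<0<w_k$.

These coincidences form a matching between the negative and positive coordinates of $w$. At most $(N^2/4)^i/i!$ such matchings have $i$ edges. Integrate the defining points over all coordinates not fixed by $u$ and $u'$. Each defining point of $u$ gives a factor at most $a$, and each new point gives a factor at most $a'$. Summing over matchings gives at most

$$a^p(a')^N\exp\big(N^2/(4a')\big)\le a^p(a')^Ne^{N/4}.$$

We have $\|w^-\|_1=\frac12\|w\|_1-\frac12\ln(a'/a)$. By (12), the remaining points leave the segment free with probability at most $e^{-a'}(a'/p)^{p/2}e^{-p\|w\|_1/2}$. With $\theta=a'/p\ge1$,

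$$(a')^Ne^{-a'}\theta^{p/2}\le p^N(\theta^{3/2}e^{-\theta})^p\le p^N(1.12/e)^p.$$

Also $\int_{\mathbb R^N}e^{-p\|w\|_1/2}\,dw=(4/p)^N$. Summing over $P'$, the intensity of $\mathcal Y_p$ at $u$, weighted by degree, is at most

$$a^p(1.12/e)^p(1+4e^{1/4})^p\le a^pe^{-p}\,6.9^p.$$

Points of degree above $\Delta$ thus have intensity at most $a^pe^{-p-1}/2$. By Lemma 9, the full intensity on the slab is at least $a^pe^{-p-1}$. □

**Theorem 13.** *Under Assumption 1, let $N_{\rm sub}$ be the number of subproblems solved by any convex method. Then*

$$\liminf_{n\to\infty}\frac{\mathbb EN_{\rm sub}}{\mathbb E|Z_N|}\ge\frac{(p-1)!}{1200\cdot7^p}.$$

**Proof.** Keep the notation of Theorem 10, and choose $R$ so small that $R\rho\,\sigma(\omega)\le1/(4p)$ for all $\omega$. Consider admissible points $z=z(\omega,s)$ with $0\le s-\ln p\le1/(4p)$. Say that $z$ is a *witness* for $u\in U^\circ\cap(z+[0,\delta]^p)$ if at most $\Delta$ points $u'\in U^\circ$ have $\omega\cdot u'\ge\omega\cdot z$ and $[u,u']$ free. Call $u$ *good* if it has a witness.

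We first show that the closure of a certified set contains at most $\Delta$ good points. A certified set is convex, closed downward, and disjoint from $Z$. So its closure is convex and consists of free points. Choose a witness $\hat z(\omega)+r\mathbf 1$ for each good point in the closure, and let $u$ be the point whose witness $z$ has the least $r$. If another good point $u'$ has witness $z'$, Lemma 5(a) gives

$$\omega\cdot u'\ge\omega\cdot z'\ge\omega\cdot z,$$

where $\omega$ is the direction of $z$. The segment $[u,u']$ is free, so there are at most $\Delta$ such points, including $u$. Since the closures cover $U^\circ$, the number of good points is at most $\Delta N_{\rm sub}$.

We next count good points. If $\nu'(z)$ is the number of points witnessed by $z$, there are at least $\delta^{-p}\int\nu'$ good points. Fix $\omega>0$ and $s$. By Proposition 2 and Skorokhod's theorem, we may suppose that the configurations converge almost surely to $\mathcal P$.

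Let $u\in\mathcal Y_p\cap(s\bar\omega+\mathcal B)$ have degree at most $\Delta$. By Lemma 12(a), for some length $R'$ no segment of that length starting near $u$ and lying in $\{\sigma\ge\ln p\}$ is free. These segments form a compact family, and failing to be free is an open condition. So the same holds in the approximating configurations for large $n$.

In the chart, $\omega\cdot u'\ge\omega\cdot z$ means that $u'$ has level at least $s\ge\ln p$. Thus all relevant $u'$ lie in a bounded region, where the local upper bounds converge to those of $\mathcal P$. Freeness and the level constraint pass to the limit. Hence $z$ eventually witnesses the point that approximates $u$.

The box $s\bar\omega+\mathcal B$ lies in the slab of Lemma 12(b). Apply Fatou's lemma to (11), with $\nu'$ in place of $\nu$. The expected number of good points is at least

$$(1-o(1))\,\frac1{4p}\cdot\frac{p^pe^{-p-1}}2\cdot\kappa\Big(\frac{n^2}L\Big)^d.$$

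Divide by $\Delta$ and by $\mathbb E|Z_N|$. Since $(p-1)!\le e\,p^{p-1/2}e^{-p}$, the limit inferior is at least $(p-1)!/(16e^3\sqrt p\,6.9^p)$. Finally, $\sqrt p\,(6.9/7)^p\le3.6$ for all $p$, and $16e^3\cdot3.6<1200$. □

## 5. Example

Take uniform profits, $\alpha=1/2$, and $p=2$. For $\omega=(\cos\vartheta,\sin\vartheta)$ with $0\le\vartheta\le\pi/4$, we have $\rho=1/\cos\vartheta$ and $\Gamma=\rho^2/12$. By symmetry,

$$\kappa=\frac{\pi^2}3\cdot2\int_0^{\pi/4}\frac{\sin\vartheta}{12\cos^3\vartheta}\,d\vartheta=\frac{\pi^2}{36}.$$

So $|Z_N|\sim\pi^2n^2/(36\ln n)$. For $p=2$ and $p=3$, the ratios in Corollary 11 agree with the known deterministic counts $2|Z_N|+O(1)$ and $3|Z_N|+O(1)$.

Table 1 places the limits beside data from Tables 1 and 4 of Holzmann and Smith (2018). Their instances are small and have profits in $\{0,\dots,10\}$, so Assumption 1 does not cover them and the comparison is only illustrative.

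**Table 1.** Median number of BOX-NBR subproblems divided by median $|Z_N|$, for the largest knapsack instances at each $p$.

| $p$ | $n$ | Observed ratio | Limit $1+(p-1)!$ |
|---|---|---|---|
| 3 | 10 | 3.5 | 3 |
| 4 | 20 | 6.2 | 7 |
| 5 | 10 | 11.1 | 25 |
| 6 | 10 | 26.8 | 121 |

## 6. Conclusion

Under Assumption 1, redundancy-free Tchebychev search solves a number of subproblems linear in the size of its output, with slope $1+(p-1)!$. No box method improves this slope by more than one. No convex method improves it by more than a factor exponential in $p$.

Three questions remain. The first is the effect of ties when profits come from a small integer range. The second is whether the same law holds for random assignment problems, where our product measure is unavailable. The third is the exact constant for the best convex method.
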